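# A Geometric Limit to Seismicity Control in Pressure-Regulated Reservoirs Governed by a Nonlinear PDE-ODE System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust controllers have been proposed for tracking regional pressures and seismicity rates in a closed reservoir, modelled by a diffusion equation coupled with Dieterich's law. Their guarantees presuppose bounded well rates. This paper determines what arbitrary inputs can achieve, in terms of an index $\mu$ built from the distances between wells and regions. The diffusivity may be any bounded, measurable, uniformly elliptic tensor, and the time horizon is finite. If $\mu>0$, the least number of events compatible with prescribed pressures is of order $1/\log L_Q$, where $L_Q$ is the well capacity. If $\mu<0$, it has a positive lower bound that is independent of the capacity and grows linearly with the amplitude of suitable pressure references. The case $\mu=0$ is left open. Two homogeneous planar examples are solved. Suppressing seismicity around $m$ circular pressure zones with central wells requires $\lceil(m+5)/2\rceil$ further wells when no three wells are collinear, and this number suffices for some layouts. In a narrow rectangle at constant regional pressure, moving one well changes the optimum from arbitrarily few events over all time to almost the full background rate.

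## 1 Introduction

In a PDE-ODE cascade with finitely many actuators, a few outputs can often be regulated while most of the distributed state evolves freely. This is harmless only if the free part can be ignored. When an output depends exponentially on the state, a small uncontrolled area can dominate it.

Induced seismicity is such a problem. Fluid pressure diffuses from the wells, and the seismicity rate (SR) responds according to Dieterich's law [2, 3]. Well schedules have been optimized numerically against seismicity forecasts [4, 5], and feedback has been proposed in [6, 7].

Gutiérrez-Oribio and Stefanou [1] showed that a super-twisting controller tracks regional pressures and regional SRs at the same time. Their geometric hypothesis is essentially that each of several disjoint regions contains a well. Their theorem is conditional, however, on a bound for the closed-loop well rates. It is natural to ask whether another controller, or larger wells, could remove this condition.

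Related questions have been studied for the linear heat equation. Output tracking is treated in [8, 9], and [10] obtains obstructions from adjoint states when point targets outnumber the controls. One-sided constraints are known to cause a positive waiting time [11, 12]. These results do not cover a sign condition on one region combined with prescribed means on others, which is the situation produced by seismicity control.

In this work, we show that the answer depends on where the wells are. A pressure front entering a regulated region must be answered at once by a front of the opposite sign. This second front may overtake the first one elsewhere and trigger events there. We measure the effect by an index $\mu$. If $\mu>0$, seismicity can be suppressed on every finite horizon. If $\mu<0$, a lower bound holds for every integrable input, including inputs that know the model and the future reference. In that case the tracking result of [1] has no unconditional version, for any controller.

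The proofs use Varadhan's formula in the form given in [13, 14] and the duality of max-plus linear inequalities [15, 16]. The main difficulty is that these tools compare exponents only, whereas the pressure constraints must hold exactly. We bridge this gap by a Fourier–Motzkin elimination in the convolution algebra. To our knowledge, the resulting criterion and bounds are new.

Section 2 states the problem and Section 3 gives the general results. Section 4 applies them to well placement and discusses their limitations. Section 5 concludes, and the proofs are in the appendices.

**Notation:** We write $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,d\tau$, $\chi_S$ for the indicator of $S$, and $|S|$ for its measure. A maximum over the empty set is $-\infty$. The positive constants $c,C$ may change between lines and never depend on the input.

## 2 Problem Statement

Let $V\subset\mathbb R^{n_d}$, $n_d\in\{1,2,3\}$, be a bounded connected Lipschitz domain. As in [1], the pressure change $u$ and the SR density $R$ satisfy

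$$u_t=\nabla\cdot(c_{hy}\nabla u)+\frac1\beta\sum_{j=1}^n\mathcal B_jQ_j(t),\qquad R_t=R\{s\gamma_1u_t-\gamma_2(R-R^*)\},\tag{1}$$

with no flux through $\partial V$ and initial data $u^0,R^0$. Here $c_{hy}(x)$ is the hydraulic diffusivity, $\beta>0$ is the compressibility, and $s\in\{-1,1\}$ is fixed. Well $j$ occupies $V_j^*$ and has rate $Q_j$, and $\mathcal B_j=\chi_{V_j^*}/|V_j^*|$. The background SR is $R^*$.

Let $A=-\nabla\cdot(c_{hy}\nabla\,\cdot)$ be the Neumann operator and put $g_j(\cdot,t)=\beta^{-1}e^{-tA}\mathcal B_j$. For every integrable input, the solution is

$$u=e^{-tA}u^0+\sum_jg_j*Q_j,\qquad R=\frac{R^0e^v}{1+\int_0^t\gamma_2R^0e^v\,d\tau},\tag{2}$$

where $v=s\gamma_1(u-u^0)+\int_0^t\gamma_2R^*d\tau$. The second formula is the integral form of Dieterich's law (cf. [17]). It gives

$$v=\log(R/R^0)+\int_0^t\gamma_2R\,d\tau.\tag{3}$$

The output $y_u$ collects the means of $u$ over pressure regions $F_1,\dots,F_m$, with $m\ge1$. The output $y_R$ collects the means of $R$ over finitely many SR regions, whose union is $E$. The expected number of events in $E$ up to time $T$ is

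$$N(T)=\int_0^T\!\!\int_ER\,dV\,dt.$$

The objective is to make $N(T)$ small while $y_u$ follows a reference $r_u$. We call $r_u$ *admissible* if it is Lipschitz and $r_u(0)=y_u(0)$.

**Assumption 1.** The matrix $c_{hy}$ is symmetric, measurable, bounded and uniformly positive definite. The functions $\gamma_1(x)$, $\gamma_2(x,t)$, $R^*(x)$ and $R^0(x)$ are measurable and lie between two positive constants. Moreover, $u^0\in D(A)\cap L^\infty(V)$.

**Assumption 2.** The regions and wells are nonempty open subsets of $V$. The regions are pairwise disjoint and each contains a well. Every well lies in one region or is disjoint from all of them. Wells are at positive distance from $\partial V$ and from the boundaries of the regions.

**Remark 1.** Assumption 2 is the geometric hypothesis of [1], stated for open sets. No smoothness of the coefficients and no bound on the well rates is imposed.

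## 3 A Geometric Condition for Seismicity Suppression

Distances on $\overline V$ are measured in the intrinsic metric

$$d(x,y)=\sup\{\phi(x)-\phi(y):\ \phi\text{ Lipschitz},\ \nabla\phi^Tc_{hy}\nabla\phi\le1\text{ a.e.}\}.$$

It is comparable to the Euclidean distance, and equals it if $V$ is convex and $c_{hy}=\mathbb I$. Put $d_j(x)=d(x,V_j^*)$.

A *pattern* assigns to each well a sign $\epsilon_j\in\{-1,1\}$ and a level $a_j\in[-\infty,\infty)$, with at least one level finite. We call well $j$ *triggering* if $\epsilon_j=1$ and *quieting* if $\epsilon_j=-1$. The level is a head start given to its pressure front. Define

$$f_j=a_j-d_j,\qquad\Phi^\pm=\max_{\epsilon_j=\pm1}f_j,\qquad\Phi_i^\pm=\sup_{F_i}\Phi^\pm.$$

For $\sigma\in\{-1,1\}^m$, the *margin* of the pattern is

$$\mathcal M_\sigma=\min\Big\{\min_{\overline E}(\Phi^--\Phi^+),\ \min_i\sigma_i(\Phi_i^+-\Phi_i^-)\Big\}.$$

The margin is positive when quieting fronts arrive first throughout $\overline E$ and the first front to reach each $F_i$ has sign $\sigma_i$. The index is

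$$\mu=\min_\sigma\ \max_{\text{patterns}}\ \mathcal M_\sigma.\tag{4}$$

The maximum is attained, because we may normalize $\max_ja_j=0$ and the margin is continuous with values in $[-\infty,\infty]$. The index does not depend on $T$, $s$, $\gamma_1$, $\gamma_2$, $R^*$ or the initial data.

**Theorem 1.** *Let Assumptions 1 and 2 hold and $\mu>0$. Fix $T>0$ and an admissible $r_u$. For all large $L_Q$,*

$$\frac c{\log L_Q}\le\inf\big\{N(T):\ \|Q\|_\infty\le L_Q,\ y_u=r_u\text{ on }[0,T]\big\}\le\frac C{\log L_Q}.$$

*The inputs that give the upper bound make $R\to0$ uniformly on $E\times[\tau,T]$ as $L_Q\to\infty$, for every $\tau>0$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold and $\mu<0$. Fix $T>0$. There exist $\sigma\in\{-1,1\}^m$, continuous functions $W_i$ on $[0,T]$ that are positive on $[0,T)$, and constants $C_1,C_2>0$ such that every $Q\in L^1(0,T;\mathbb R^n)$ satisfies*

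$$\log N(T)+C_1N(T)\ \ge\ \sum_{i=1}^ms\sigma_i\int_0^TW_i\,y_{u_i}\,dt-C_2.\tag{5}$$

*Let $\varphi\ge0$ be Lipschitz on $[0,T]$, with $\varphi(0)=0$ and $\varphi\not\equiv0$, and put $r_u^H=y_u(0)+Hs\varphi\sigma$. Then:*

1. *$N(T)$ has a positive lower bound on every set of inputs for which $y_u$ is bounded in $L^1(0,T)$.*
2. *For large $H$, the infimum of $N(T)$ subject to $y_u=r_u^H$ lies between $cH$ and $CH$.*
3. *For each bounded SR reference $r_R$, every input satisfies*
$$\int_0^T\big(\|y_u-r_u^H\|+\|y_R-r_R\|\big)\,dt\ge cH-C.$$

*Proof.* See Appendix B. ∎

**Remark 2.** Suppose that there are two wells, $V_1^*\subset E$ and $V_2^*\subset F_1$. For $\sigma=-1$, two quieting wells give infinite margin. For $\sigma=1$, the margin is negative unless $(\epsilon_1,\epsilon_2)=(-1,1)$. Optimizing $a_2-a_1$ shows that $\mu$ has the sign of

$$d(F_1,V_1^*)+\min_{\overline E}(d_2-d_1).\tag{6}$$

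Suppression therefore fails if some $x\in E$ satisfies $d(F_1,V_1^*)+d_2(x)<d_1(x)$, that is, if the reply of the pressure well reaches $x$ before the direct front.

**Remark 3.** Take a layout with $\mu<0$, constant coefficients, $u^0=0$ and $R^0=r_R=R^*$. Let $\varphi$ be a smooth step vanishing near $t=0$. These data satisfy Assumptions 2–5 of [1]. With zero integral state, the super-twisting loop of [1] starts at its origin, so stability would force zero error. Item 3 excludes this for large $H$, whatever the gains. The a priori input bound in [1, Assumption 1], on which the choice of gains rests, therefore cannot be dropped.

### Demand constraints

In [1], production is imposed through a weighted demand, which leaves room for recirculating fluid. The same method limits what recirculation can achieve.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that for each well $j$ some $x\in E$ satisfies $d_j(x)<d_l(x)$ for all $l\ne j$. Fix $T>0$ and weights $\alpha_1,\dots,\alpha_n>0$. There exist a continuous function $W$, positive on $[0,T)$, and constants $C_1,C_2>0$ such that every integrable input satisfies*

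$$\log N(T)+C_1N(T)\ge\int_0^TW\,sD\,dt-C_2,\qquad D=\sum_j\alpha_jQ_j.$$

*Proof.* See Appendix B. ∎

This bound holds for any value of $\mu$ and places no condition on the pressure outputs.

## 4 Well Placement in Homogeneous Reservoirs

In this section, $V$ is convex, $n_d\ge2$, $c_{hy}=\mathbb I$, and Assumptions 1 and 2 hold.

### 4.1 Setup and the borderline case

Let the wells be balls $B(x_j,r_j)$ with disjoint closures, and put $d_{ij}=d(F_i,V_j^*)$. The layout is in *general position* if the following hold.

- **(G1)** No three well centres are collinear.
- **(G2)** If $x_j\notin F_i$ and $p\in\overline{F_i}$ is nearest to $x_j$, the half-line from $p$ through $x_j$ contains no other centre.
- **(G3)** For $k\ge2$, distinct $i_1,\dots,i_k$ and distinct $j_1,\dots,j_k$, we have $\sum_\nu(d_{i_\nu j_\nu}-d_{i_\nu j_{\nu+1}})\ne0$, where $j_{k+1}=j_1$.

Write $\mu(E)$ to display the dependence on $E$, and put $E_\tau=\{x\in V:d(x,V\setminus E)>\tau\}$.

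**Proposition 1.** *In general position, $\mu(E)\ge0$ implies $\mu(E_\tau)>0$ for all small $\tau>0$. Consequently, $\mu(E_\tau)=0$ for at most one small $\tau\ge0$.*

*Proof.* See Appendix C. ∎

### 4.2 Scenario 1: Circular pressure zones

The Groningen study in [1] regulates pressure in five zones and seismicity in their complement. Consider the following idealization in the plane. The $F_i$ are discs with disjoint closures in $V$. Each contains exactly one well, which is concentric with it. The region $E=V\setminus\bigcup_i\overline{F_i}$ contains the other $n_R$ wells, and all wells are discs with disjoint closures. Assumption 2 asks only for $n_R\ge1$.

**Theorem 4.** *For such layouts satisfying (G1), $n_R<(m+5)/2$ implies $\mu<0$. Conversely, if $n_R\ge(m+5)/2$, every $V$ contains such a layout with $\mu>0$, and this persists under small displacements of the zones and wells.*

*Proof.* See Appendix C. ∎

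Thus one zone requires three additional wells, and five zones require five.

### 4.3 Scenario 2: Two wells in a narrow reservoir

The constants in Theorem 2 depend on $T$. The next example shows that the obstruction can nevertheless be permanent.

Let $V=(-1,1)\times(-h,h)$, with lower half $E$ and upper half $F_1$. Take $\beta=1$, constant $\gamma_1,\gamma_2,R^*$, and $u^0=0$, $R^0=R^*$. Put

$$V_1^*=(-\tfrac34,-\tfrac14)\times(-\tfrac{3h}4,-\tfrac h4).$$

In the *facing* layout, $V_2^*$ is the mirror image of $V_1^*$ in the horizontal axis. In the *staggered* layout, $V_2^*=-V_1^*$. For $h\le1$, (6) gives $\mu>0$ for the first and $\mu<0$ for the second.

**Theorem 5.** *There exists $h_0>0$ such that the following hold for $h\le h_0$.*

1. *In the facing layout, there are locally bounded inputs with $y_u\equiv0$ on $[0,\infty)$ and $N(\infty)$ arbitrarily small.*
2. *In the staggered layout, every locally integrable input with $sy_u(t)=\lambda t+o(t)$, $\lambda\ge0$, satisfies*
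$$\liminf_{T\to\infty}\frac{N(T)}{|E|\,T}\ge\frac{R^*+\gamma_1\lambda/\gamma_2}{1+2h^2}.$$

*Proof.* See Appendix D. ∎

The numerator is the long-run SR under uniform pressure change at that rate. The two layouts have the same nominal input matrix in [1], so that matrix cannot distinguish them.

### 4.4 Comparison and limitations

The lower bounds apply to every controller, adaptive or predictive. The upper bounds use open-loop inputs built from an exact model, with rates far beyond practical values. Their role is to show that the geometric condition is sharp. They concern suppression, and do not give exact tracking of an arbitrary SR reference.

We do not decide the case $\mu=0$, nor characterize the layouts for which the obstruction survives as $T\to\infty$. We have not computed $\mu$ for the Groningen layout, and the results do not contradict the simulations in [1]. The model neglects poroelastic stress transfer and event magnitudes.

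## 5 Conclusions

Placing a well in each region does not ensure that seismicity can be reduced while pressures are regulated. On finite horizons and for $\mu\ne0$, the sign of $\mu$ decides this question. When it is positive, the event count can be made to vanish, although only logarithmically in the well capacity. When it is negative, no capacity removes the lower bound, and the layout has to be changed.

## Appendix A Proof of Theorem 1

We first estimate the kernels and turn inequalities between distances into signs of convolutions. We then use these signs to obtain exact cancellations. Fix $T$ and put $e_\lambda(t)=\exp(-\lambda^2/4t)$.

### A.1 Short-time bounds

We use three known facts.

**(V)** For nonempty open $S,S'\subset V$, we have $4t\log\langle\chi_S,e^{-tA}\chi_{S'}\rangle\to-d(S,S')^2$ as $t\to0$ [13]. The set distance of [13] equals $d(S,S')$ here, since $d(\cdot,S)$ is an admissible test function.

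**(H)** Nonnegative solutions of $g_t=-Ag$ satisfy, for $0<t<t'\le2T$,
$$g(x,t)\le g(y,t')\exp\Big[C\Big(1+\frac{t'-t}t+\frac{d(x,y)^2}{t'-t}\Big)\Big].$$
This is Moser's inequality [18], extended to the Neumann boundary by bi-Lipschitz reflection.

**(DG)** If $d(S,S')>0$, then $|\langle\chi_S,Ae^{-tA}\chi_{S'}\rangle|\le Ct^{-1}e^{-c/t}$ [19].

A family of kernels $k$, with uniformly bounded *lengths* $\Delta\ge0$, is *Gaussian* if for each $\delta>0$ one constant $C$ gives

$$C^{-1}e_{\Delta+\delta}\le k\le Ce_{(\Delta-\delta)_+}\quad\text{on }(0,T].\tag{7}$$

A positive constant is a Gaussian kernel of length zero.

**Lemma 1.** *The kernels $g_j(x,\cdot)$, $x\in V$, form a Gaussian family with lengths $d_j(x)$. For nonempty open $S$, the kernel $\int_Sg_j$ is Gaussian with length $d(S,V_j^*)$.*

*Proof.* We follow the idea of [14, Theorem 2.5]. Cover $V$ by finitely many open subsets $S$ of diameter at most $\vartheta<1/2$. For $x\in S$, (H) bounds $g_j(x,t)$ above and below by the means of $g_j$ over $S$ at times $(1\pm\vartheta)t$, up to factors $e^{\pm C(1+\vartheta/t)}$. Hence (V) gives

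$$\limsup_{t\to0}\ \sup_x|4t\log g_j(x,t)+d_j(x)^2|\le C\vartheta.$$

Since $\vartheta$ is arbitrary, the convergence is uniform. Moreover, $g_j$ is bounded, and (H) bounds it below on $V\times[t_0,T]$ for each $t_0>0$. This proves (7).

For $\int_Sg_j$, integrate the upper bound over $S$, and the lower bound over the open subset where $d_j<d(S,V_j^*)+\delta$. ∎

### A.2 Signs of convolutions

**Lemma 2.** *Let $k_1,\dots,k_P$ belong to a Gaussian family and have lengths $\Delta_l$. Let $\epsilon_l=\pm1$, with at least one sign positive. Let $a_l\in\mathbb R$ and $\eta>0$ satisfy*

$$\max_{\epsilon_l=1}(a_l-\Delta_l)\ge\eta+\max_{\epsilon_l=-1}(a_l-\Delta_l).$$

*Then $\sum_l\epsilon_l\,k_l*e_{L-a_l}\ge e_{2L}$ on $(0,T]$ for all large $L$. The threshold depends only on the family, $T$, $P$, $\eta$ and $\max|a_l|$.*

*Proof.* Put $\delta=\eta/6$. We claim that, uniformly in the family and for large $\lambda$,

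$$e_{\lambda+\Delta+3\delta}\le k*e_\lambda\le e_{\lambda+\Delta-2\delta}.\tag{8}$$

For $b\ge0$ we have $e_b(\tau)e_\lambda(t-\tau)\le e_{\lambda+b}(t)$, with equality at $\tau=tb/(\lambda+b)$ if $b>0$. Thus $k*e_\lambda\le CTe_{\lambda+\Delta-\delta}$.

As $b$ ranges over $[\Delta+\delta,\Delta+2\delta]$, the equality points fill an interval of length at least $t\delta/(4\lambda)$. On this interval the integrand is at least $C^{-1}e_{\lambda+\Delta+2\delta}(t)$. Thus

$$k*e_\lambda\ge\frac{t\delta}{4C\lambda}\,e_{\lambda+\Delta+2\delta}.$$

Changing the index by $\delta$ changes these Gaussians by a factor of at least $e^{\delta\lambda/4t}$. This absorbs both prefactors for large $\lambda$, because $\lambda/t\ge\lambda/T$. The claim follows.

Let $M$ be the maximum over the positive signs. By (8), the sum in the lemma is at least $e_{L-M+3\delta}-Pe_{L-M+4\delta}$. This exceeds $e_{2L}$ for large $L$. ∎

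### A.3 Exact elimination

Let $\mathcal P$ be the set of continuous functions on $[0,T]$ that dominate some $e_\lambda$. It is closed under addition and, by (8), under convolution.

**Lemma 3.** *Let $\mathcal C$ be a set of continuous vector signals, closed under addition and under convolution with elements of $\mathcal P$. Let $z_i(X)=\sum_lk_{il}*X_l$, $1\le i\le p$, with bounded kernels. Suppose that for every $\sigma\in\{-1,1\}^p$ some $X^\sigma\in\mathcal C$ satisfies $\sigma_iz_i(X^\sigma)\in\mathcal P$ for all $i$. Then some $X\in\mathcal C$ satisfies $z_i(X)=0$ for all $i$.*

*Proof.* Given $\sigma'\in\{-1,1\}^{p-1}$, put $X^\pm=X^{(\sigma',\pm1)}$ and

$$X^{\sigma'}=\big(-z_p(X^-)\big)*X^++z_p(X^+)*X^-.$$

Both coefficients lie in $\mathcal P$. Hence $X^{\sigma'}\in\mathcal C$ and $\sigma_i'z_i(X^{\sigma'})\in\mathcal P$ for $i<p$. Commutativity of convolution gives $z_p(X^{\sigma'})=0$. Apply induction to $\mathcal C\cap\ker z_p$. ∎

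### A.4 Bounds on the event count

We first construct a bounded input $Q^0$ with $y_u=r_u$. Use one well in each $F_i$ and shut the others. Then $y_u=y^0+K*Q$, where the free output $y^0$ is $C^1$ and $K(0)=\operatorname{diag}(1/(\beta|F_i|))$.

The derivative $\dot K$ is bounded by (DG). For diagonal entries, replace $F_i$ by its complement and use $A1=0$. The Volterra equation

$$K(0)Q^0+\dot K*Q^0=\dot r_u-\dot y^0$$

therefore has a solution with $\|Q^0\|_\infty\le C(1+\|\dot r_u\|_\infty)$. This step does not involve $\mu$.

Now let $\mathcal C$ consist of the continuous inputs whose response from rest satisfies $su\le-\psi(t)$ on $E$, for some $\psi\in\mathcal P$. Put $z_i(Q)=s\int_{F_i}u$.

For each $\sigma$, choose a pattern with positive margin. By continuity, its levels may be taken finite. Set $Q_j^\sigma=s\epsilon_je_{L-a_j}$. Lemmas 1 and 2 give $Q^\sigma\in\mathcal C$ and $\sigma_iz_i(Q^\sigma)\in\mathcal P$ for large $L$. By Lemma 3, there is a continuous input $Q^\sharp$ whose response from rest has $y_u=0$ and $su\le-e_\lambda$ on $E$, for some $\lambda$.

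Take $Q=Q^0+MQ^\sharp$ with $M=cL_Q$. It respects the capacity and gives $y_u=r_u$. By (2),

$$R\le R^0e^v\le C\exp(-cMe_\lambda(t))\quad\text{on }E.$$

Since $Me_\lambda(t)\ge\sqrt M$ for $t\ge\lambda^2/(2\log M)$, we obtain $N(T)\le C/\log L_Q$ and the uniform convergence.

For the lower bound, Assumption 2 gives a nonempty open $S\subset E$ at distance at least $2\delta>0$ from all wells. Lemma 1 gives $|u|\le C+CL_Qe_\delta(t)$ on $S$. Hence $v$ is bounded on $S$, uniformly in $L_Q$, for $t\le\delta^2/(4\log L_Q)$. By (2), $R\ge c$ there, so $N(T)\ge c/\log L_Q$. ∎

## Appendix B Proofs of Theorems 2 and 3

We construct a weighted balance between the regions that no well can alter.

### B.1 Weights that cancel every well

**Lemma 4.** *Let $k_{lj}$, $1\le l\le P$, $1\le j\le n$, be Gaussian kernels with lengths $\Delta_{lj}$, and let $\theta_l=\pm1$. Suppose that for each $\epsilon\in\{-1,1\}^n$ there are real numbers $b_l$ with*

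$$\max_{l:\,\theta_l\epsilon_j=1}(b_l-\Delta_{lj})>\max_{l:\,\theta_l\epsilon_j=-1}(b_l-\Delta_{lj})\quad\text{for all }j.\tag{9}$$

*Then there exist $w_l\in\mathcal P$ such that $\sum_l\theta_lw_l*k_{lj}=0$ for all $j$.*

*Proof.* Put $z_j(w)=\sum_l\theta_lw_l*k_{lj}$. By Lemma 2, the choice $w_l=e_{L-b_l}$ gives $\epsilon_jz_j(w)\in\mathcal P$ for all $j$. Apply Lemma 3 with $\mathcal C=\mathcal P^P$. ∎

### B.2 From a negative index to the weights

Choose $\sigma$ and $\eta>0$ such that every pattern has $\mathcal M_\sigma<-4\eta$. Write $E$ as a finite union of nonempty open sets of diameter at most $\eta$.

Let $S_1,\dots,S_P$ list these sets, each with $\theta_l=1$, followed by the regions $F_i$, with $\theta_l=-\sigma_i$. Put $k_{lj}=\int_{S_l}g_j$ and $\Delta_{lj}=d(S_l,V_j^*)$.

The functions $\Phi^\pm$ vary by at most $\eta$ on each of the small sets. Every pattern therefore has a row $l$ with

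$$\max_{j:\,\theta_l\epsilon_j=1}(a_j-\Delta_{lj})>3\eta+\max_{j:\,\theta_l\epsilon_j=-1}(a_j-\Delta_{lj}).\tag{10}$$

We deduce (9) from (10). This is max-plus duality [15, 16], and we include a short proof. Fix $\epsilon$, choose $\kappa$ with $e^{\kappa\eta}>\max(n,P)$, and define

$$G_{lj}=\begin{cases}e^{-\kappa(\Delta_{lj}+2\eta)},&\theta_l\epsilon_j=1,\\-e^{-\kappa\Delta_{lj}},&\theta_l\epsilon_j=-1.\end{cases}$$

For a probability vector $\xi$, apply (10) with $a_j=\kappa^{-1}\log\xi_j$. In the resulting row of $G\xi$, one positive term exceeds $n$ times the modulus of each negative term. Hence $\max_l(G\xi)_l>0$.

By the minimax theorem, some probability vector $\pi$ satisfies $(\pi^TG)_j>0$ for all $j$. After a small perturbation, all $\pi_l$ are positive. Put $b_l=\kappa^{-1}\log\pi_l$. Then

$$P\max_{\theta_l\epsilon_j=1}e^{\kappa(b_l-\Delta_{lj}-2\eta)}>\max_{\theta_l\epsilon_j=-1}e^{\kappa(b_l-\Delta_{lj})},$$

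which implies (9).

### B.3 The lower bound

Take the weights of Lemma 4. By (2), the quantity $\sum_l\theta_l\big(w_l*\int_{S_l}u\big)(T)$ does not depend on $Q$. Put

$$\omega(x,t)=\sum_{S_l\subset E}\chi_{S_l}(x)\,w_l(T-t),$$

and denote the weight of the row $F_i$ by $w_{F_i}$. We obtain

$$\int_0^T\!\!\int_E\omega\,su=\sum_is\sigma_i|F_i|\int_0^Tw_{F_i}(T-t)\,y_{u_i}(t)\,dt+\text{const}.\tag{11}$$

Let $Z=\iint\omega/\gamma_1>0$. Then $\tilde\omega=\omega/(Z\gamma_1)$ is a bounded probability density on $E\times(0,T)$. By (3) and Jensen's inequality,

$$\frac1Z\iint\omega\,su\le\iint\tilde\omega\log R+CN(T)+C\le\log N(T)+CN(T)+C.\tag{12}$$

Equations (11) and (12) prove (5), with $W_i(t)=|F_i|w_{F_i}(T-t)/Z$.

Item 1 and the lower bound in item 2 follow directly from (5). Item 3 follows because $\log N\le N$ and $N(T)\le C(1+\int_0^T\|y_R-r_R\|\,dt)$.

For the upper bound in item 2, the input $Q^0$ of Appendix A.4 gives $\|v\|_\infty\le C(1+H)$. By (2),

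$$\int_0^T\gamma_2R\,dt=\log\Big(1+\int_0^T\gamma_2R^0e^v\,dt\Big)\le C(1+H).\qquad∎$$

### B.4 The demand constraint

Choose small open sets $S_l\subset E$, $1\le l\le n$, and $\eta>0$ such that $\Delta_{lj}=d(S_l,V_j^*)$ satisfies $\Delta_{lj}\ge\Delta_{ll}+2\eta$ for $j\ne l$. Give these rows the kernels $\int_{S_l}g_j$ and the sign $\theta_l=1$. Add a row $0$ with constant kernels $k_{0j}=\alpha_j$, lengths zero and $\theta_0=-1$.

Given $\epsilon$, take $b_0=0$ and $b_l=\Delta_{ll}+\epsilon_l\eta$. Then $\max_{l\ge1}(b_l-\Delta_{lj})=\epsilon_j\eta$, so (9) holds.

Lemma 4 now gives (11) with right-hand side $s(w_0*1*D)(T)+\text{const}$. Inequality (12) proves Theorem 3, with $W(t)=Z^{-1}\int_0^{T-t}w_0$. ∎

## Appendix C Proofs of Proposition 1 and Theorem 4

Here $f_j(x)=a_j-(|x-x_j|-r_j)_+$. Wells of level $-\infty$ are ignored.

**Lemma 5.** *Let well $j$ be triggering, and let $x\notin\overline{V_j^*}$ satisfy $f_j(x)\ge\Phi^-(x)$. Let $x'\ne x$ be a point of $[x,x_j]$ outside $\overline{V_j^*}$. If a quieting well $k$ satisfies $f_k(x')\ge f_j(x')$, then $f_k=f_j$ on $[x,x']$ and $x'\in[x,x_k]$.*

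*Proof.* We have $f_k(x')\ge f_j(x)+|x-x'|\ge f_k(x)+|x-x'|$. Since $f_k$ is 1-Lipschitz, equality holds and $f_k$ increases at unit rate along the segment. This is possible only in the direction of $x_k$. ∎

### C.1 The borderline case

Fix $\sigma$ and a pattern with nonnegative margin for $E$. Call a triggering well *dominated* if $f_j\le\Phi^-$ on $\overline V$. Triggering wells inside $E$ are dominated, because $\Phi^-$ is 1-Lipschitz.

*Step 1: dominated wells can be shut.* It suffices to show that a dominated well satisfies $\sup_{F_i}f_j<\Phi_i^-$ for every $i$. Suppose not.

If the well lies outside $F_i$, Lemma 5 at a nearest point of $\overline{F_i}$ contradicts (G2). If it lies inside, then $\Phi^-=a_j$ throughout $V_j^*$. This is impossible, since $\Phi^-$ increases towards a quieting well that attains the maximum.

*Step 2: the remaining triggering wells satisfy $f_j<\Phi^-$ on $\overline{E_\tau}$.* These wells are at positive distance from $E$. Suppose that equality holds at $x\in\overline{E_\tau}$.

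By Lemma 5, some quieting well $k$ has $f_k=f_j$ on an initial piece of $[x,x_j]$ that lies in $\overline E$. Pick an interior point $x''\in E$ of this piece. By Lemma 5 and (G1), no other quieting well ties there. Hence $|y-x_k|-|y-x_j|$ has a local maximum at $y=x''$.

The point $x''$ lies on the line through $x_j$ and $x_k$, outside their segment. The value there is thus $\pm|x_j-x_k|$. The negative value is not a local maximum when $n_d\ge2$. Therefore

$$a_k+r_k=a_j+r_j+|x_j-x_k|.$$

This gives $f_j\le f_k$ everywhere, so well $j$ is dominated, a contradiction.

*Step 3: ties in the pressure regions can be broken.* Let $J_i$ be the set of wells maximizing $a_j-d_{ij}$. It contains a well $j_i$ of sign $\sigma_i$. By (G3), the bipartite graph joining $i$ to the members of $J_i$ is a forest.

Root each tree at a well and assign numbers $\xi_j$ recursively, starting from zero. If region $i$ has parent well $j$, give $j_i$ the value $\xi_j+1$ when it is a child, and give the other children $\xi_j-1$. Then $j_i$ is the unique maximizer of $\xi$ on $J_i$.

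Adding a small positive multiple of $\xi$ to the levels makes every pressure inequality strict and preserves Step 2. Hence $\mu(E_\tau)>0$.

For the last assertion, apply this result to $E_\tau$ and use $E_{\tau+\tau'}\subset(E_\tau)_{\tau'}$. ∎

### C.2 Necessary number of wells

Write $F_i=B(x_i,\rho_i)$, so that well $i$ is its central well. Suppose that $\mu\ge0$, and take a pattern with nonnegative margin for $\sigma=(1,\dots,1)$.

For each $i$, some triggering well $j$ has $\sup_{F_i}f_j\ge\Phi_i^-$. If $j\ne i$, apply Lemma 5 at the point of $\partial F_i$ nearest to $x_j$, with $x'\in E$. It gives a quieting centre collinear with $x_i$ and $x_j$, contrary to (G1). Hence each central well is triggering and $a_i\ge\Phi_i^-$.

All quieting wells therefore lie in $E$. On each $\overline{F_i}$, the function $\Phi^-$ equals

$$\Psi(x)=\max_{\epsilon_j=-1}(b_j-|x-x_j|),\qquad b_j=a_j+r_j,$$

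and $\Phi_i^-=\Psi(x_i)+\rho_i$. On $\partial F_i\subset\overline E$ we obtain

$$\Psi\ge a_i-\rho_i+r_i\ge\Psi(x_i)+r_i.$$

Thus $\Psi$ has a local minimum $p_i$ in each zone. We count these minima as one counts the vertices of an additively weighted Voronoi diagram [20].

Discard every cone in $\Psi$ that lies below another. The remaining ones satisfy $|b_j-b_k|<|x_j-x_k|$. Call a centre *active* at a point if its cone attains the maximum there.

Each $p_i$ is interior to the convex hull of its active centres. Otherwise, some direction would increase the distance to all of them and decrease $\Psi$. In particular, $p_i$ has at least three active centres.

If $x_j$ is active at $p$, it is the only active centre on $(p,x_j]$. Indeed, a second active centre $x_k$ at $z\in(p,x_j]$ would force $z\in[p,x_k]$, and then $|b_j-b_k|=|x_j-x_k|$. The segments joining the $p_i$ to their active centres therefore form a plane bipartite graph, with at least $3m$ edges.

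This graph lies in the convex hull of the centres. Join a vertex at infinity to three extreme points of that hull. A simple planar bipartite graph on $\nu\ge3$ vertices has at most $2\nu-4$ edges. Hence

$$3m+3\le2(m+1+n_R)-4,$$

that is, $n_R\ge(m+5)/2$.

### C.3 A layout attaining the bound

Start from three mutually externally tangent discs whose convex hull lies in $V$. Repeatedly insert the inscribed disc of a bounded interstice, as in an Apollonian packing. Each insertion adds two interstices, so $n_R$ discs have $2n_R-5\ge m$ bounded interstices.

Let these discs be $B(x_j,b_j)$, and define $\Psi$ from them as above. In each of $m$ interstices, let $x_i$ be the centre of the inscribed disc. The three surrounding centres are active at $x_i$, and $x_i$ is interior to their triangle. For some $\vartheta\in(0,1)$ and all small $\rho$, we therefore have

$$\Psi\ge\Psi(x_i)+\vartheta\rho\quad\text{on }\partial B(x_i,\rho).$$

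Take $F_i=B(x_i,\rho)$, and give all wells a small radius $r<\vartheta\rho/2$. Make the wells at the packing centres quieting, with levels $b_j-r$. If $\sigma_i=-1$, shut well $i$. If $\sigma_i=1$, make it triggering with level $a_i=\Psi(x_i)+\rho+r$, which exceeds $\Phi_i^-$.

In the latter case, $\Phi^--f_i\ge\vartheta\rho-2r$ on $\partial F_i$. The same inequality holds everywhere outside $F_i$, because $f_i$ decreases radially at unit rate and $\Phi^-$ is 1-Lipschitz.

The margin is thus positive for every $\sigma$. It remains positive under small displacements, which can also be used to ensure (G1). ∎

## Appendix D Proof of Theorem 5

Solve the Neumann heat equation on $(-1,1)$ with initial datum $\operatorname{sign}x$. Let $p(t)$ be the mean of the solution over $(\frac14,\frac34)$, and put $q(t)=p(t/h^2)$.

The function $p$ decreases from $1$ to $0$, and $e^{\pi^2t/4}p(t)$ lies between two positive constants. By (V), $4t\log(1-p(t))\to-1/16$ as $t\to0$.

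Write $Q_+=Q_1+Q_2$, $Q_-=Q_2-Q_1$ and $Y=\int_{F_1}u=2hy_u$. Separation of variables gives, in both layouts,

$$2Y=1*Q_++q*Q_-.\tag{13}$$

### D.1 The facing layout

Take $sQ_-=Mt$ and $sQ_+=-M(1*q)$. Then $Y=0$ by (13).

The difference $g_1-g_2$ is odd in the vertical variable, so it is nonnegative on $E$ by the maximum principle. Hence

$$su\le-\tfrac M2\,(g_1+g_2)*1*q\quad\text{on }E.$$

The right-hand side is negative for $t>0$. It is at most $-cMt$ for $t\ge1$, since $g_j\ge c$ for $t\ge1/4$. By (2), $R\le R^*\exp(\gamma_1su+\gamma_2R^*t)$. Dominated convergence gives $N(\infty)\to0$ as $M\to\infty$.

### D.2 A balance for the staggered layout

Let $E_+$ and $E_-$ be the right and left halves of $E$, and put $U_\pm=\int_{E_\pm}u$. The kernels from wells 2 and 1 to $U_\pm$ are $(1\pm p)(1-q)/4$ and $(1\mp p)(1+q)/4$, respectively. Thus

$$4U_\pm=(1\mp pq)*Q_++(\pm p-q)*Q_-.$$

The function $\phi=-(pq)'$ is a probability density, and $1-pq=\phi*1$. Define

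$$w_-=p-q-\phi*q,\qquad w_+=w_-+4q.$$

Eliminating $1*Q_+$ by (13) gives

$$4U_+=2\phi*Y+w_-*Q_-,\qquad4U_-=4Y-2\phi*Y-w_+*Q_-.$$

Consequently, every input satisfies

$$w_+*U_++w_-*U_-=(w_-+2\phi*q)*Y.\tag{14}$$

We claim that $w_-\ge0$ for small $h$. Put $K=1/(2h^2)$, so that $q(t/2)=p(Kt)$. We have

$$w_-=\phi*(1-q)-(1-p)(1+q).$$

Restricting the convolution to $[0,t/2]$ yields

$$w_-(t)\ge(1-p(Kt))^2-(1-p(t))(1+p(Kt)).\tag{15}$$

By the short-time asymptotics, there is $t_0>0$ such that $(1-p(3t))^2\ge2(1-p(t))$ for $t\le t_0$. This proves the claim on $[0,t_0]$ when $K\ge3$.

For $t\ge t_0$, the right-hand side of (15) is at least $p(t)-3p(Kt)$. The two-sided exponential bound on $p$ makes this nonnegative for large $K$. The claim follows.

### D.3 The long-run event rate

Put $I=\int_0^\infty p$. Then

$$\int_0^\infty w_\pm=(1\pm2h^2)I,\qquad\int_0^\infty(w_-+2\phi*q)=I.$$

Let $N_\pm$ count the events in $E_\pm$, each of which has area $h$. For any $\varepsilon>0$, equation (3) and the inequality $\log z\le\varepsilon z+\log(1/\varepsilon)$ give

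$$s\gamma_1U_\pm(t)\le\frac\varepsilon{R^*}\dot N_\pm(t)+h\log\frac1\varepsilon+\gamma_2N_\pm(t)-\gamma_2R^*ht.$$

Convolve with $w_\pm$, which lie in $[0,4]$, and add the two inequalities. Using (14) and $sY=2h\lambda t+o(t)$, we obtain

$$2hI(\gamma_1\lambda+\gamma_2R^*)\,T\le\Big[\frac{4\varepsilon}{R^*}+\gamma_2(1+2h^2)I\Big]N(T)+o(T).$$

Let $T\to\infty$ and then $\varepsilon\to0$. Since $|E|=2h$, this proves item 2. ∎
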